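# Irregular step sizes in anchored algorithms for nonexpansive and inverse-strongly monotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two algorithms of Yao, Liou and Chen for finding a fixed point of a nonexpansive mapping that also solves a variational inequality for an α-inverse-strongly monotone mapping in a Hilbert space. Throughout, such a point is assumed to exist, the anchoring weights satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, the relaxation parameters stay away from $1$, and the step sizes $\lambda_n$ lie in a compact subinterval of $(0,2\alpha)$. We show that all hypotheses on the increments of the step sizes and relaxation parameters can be deleted from the Yao–Liou–Chen theorems. For general weights, a nonresonance condition is necessary for convergence on all problems. We prove that it is sufficient if $\sum_n(\sup_{k\ge n}\alpha_k)^2|\lambda_{n+1}-\lambda_n|^2<\infty$, if the monotone mapping is a gradient, or if the space is finite-dimensional. The exponent $2$ cannot be increased. In particular, there are parameters for which both algorithms converge on every finite-dimensional problem and diverge on a problem in $\ell^2$.

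*Key words and phrases:* Halpern iteration, nonexpansive mapping, inverse-strongly monotone mapping, variational inequality, variable step size.

## 1. Introduction

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. We consider a *nonexpansive* mapping $S:C\to C$ and an *α-inverse-strongly monotone* mapping $A:C\to H$, where $\alpha>0$. That is,
$$\|Sx-Sy\|\le\|x-y\|,\qquad \langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in C).$$
Write $F(S)$ for the fixed point set of $S$, and $VI(C,A)$ for the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. The problem is to approximate a point of $F=F(S)\cap VI(C,A)$, which is assumed nonempty.

Takahashi and Toyoda [16] gave a weakly convergent method. Iiduka and Takahashi [11] obtained strong convergence by adding Halpern's anchor [9]:
$$x_{n+1}=\alpha_nu+(1-\alpha_n)SP_C(x_n-\lambda_nAx_n).\tag{1.1}$$
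Yao, Liou and Chen [19] then introduced the schemes
$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_C[\alpha_nu+(1-\alpha_n)SP_C(x_n-\lambda_nAx_n)],\tag{1.2}$$
$$x_{n+1}=\beta_nx_n+(1-\beta_n)SP_C[\alpha_nu+(1-\alpha_n)(x_n-\lambda_nAx_n)].\tag{1.3}$$
They proved that both converge strongly to $P_Fu$ if $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\limsup\beta_n<1$, $\lambda_n\in[a,b]\subset(0,2\alpha)$, and one of the following holds:

- (C1) $\liminf\beta_n>0$ and $\lambda_{n+1}-\lambda_n\to0$;
- (C2) the increments of $\{\alpha_n\}$, $\{\beta_n\}$ and $\{\lambda_n\}$ are absolutely summable;
- (C3) the increments of $\{\alpha_n\}$, $\{\beta_n\}$ and $\{\lambda_n\}$ are $o(\alpha_n)$.

For Halpern's iteration, the requirements on $\alpha_n$ in (C2) and (C3) come from Wittmann [17] and Xu [18], and Cho, Kang and Zhou [6] combined them. Suzuki [15] compared the known sufficient conditions and strengthened the necessary ones. See [7, 20] for recent work on the relaxed iteration for one mapping.

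Uniform averaging is known to make conditions on increments unnecessary. This was shown for one mapping in [5, 14], and for strongly nonexpansive sequences by Aoyama and Kimura [1] and Aoyama and Toyoda [2]. These methods concern the case $\liminf\beta_n>0$. They do not cover (1.1), where $S$ may be an isometry.

**Question 1.1.** How irregular may the step sizes in (1.1)–(1.3) be when $\beta_n$ is allowed to vanish?

Our first purpose is to show that the step sizes in $[a,b]$ may be arbitrary under the following condition, which each of (C1)–(C3) implies:

**(R)** $|\alpha_{n+1}-\alpha_n|\le\varepsilon_n(\alpha_n+\beta_n)+\sigma_n$, where $\varepsilon_n,\sigma_n\ge0$, $\varepsilon_n\to0$ and $\sum\sigma_n<\infty$.

Our second purpose is to treat general weights. Let $\mathbb T$ be the unit circle. Testing the schemes on plane rotations gives a necessary *nonresonance* condition:

**(N)** $\sum_{n\in I_j}\alpha_nz^n\to0$ whenever $z\in\mathbb T\setminus\{1\}$ and the $I_j$ are finite integer intervals with $\min I_j\to\infty$ and $\sum_{n\in I_j}(\alpha_n+\beta_n)\le1$.

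Put $\bar\alpha_n=\sup_{k\ge n}\alpha_k$. Theorem 3.2 shows that (N) is sufficient in each of these cases:

**(D1)** $\sum_n\bar\alpha_n^2\,|\lambda_{n+1}-\lambda_n|^2<\infty$;

**(D2)** $A$ is the restriction to $C$ of the gradient of a differentiable function on $H$;

**(D3)** $\dim H<\infty$.

Our third purpose is to show that (N) is nevertheless insufficient in general. In infinite dimensions, oscillation of the step sizes can by itself cause divergence, even when $A$ is linear and $\lambda_n$ converges. Theorem 3.4 gives such examples and shows that the exponent $2$ in (D1) is best possible.

**Remark 1.2.** The convergence proof uses weighted means of the iterates in place of asymptotic regularity. Related uses of means appear in the nonlinear ergodic theorem of Brézis and Browder [4] and in the Banach limit argument of Shioji and Takahashi [13]. The counterexample borrows from Genel and Lindenstrauss [8] the idea of prescribing a slowly moving, weakly null orbit and then applying Kirszbraun's theorem.

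## 2. Preliminaries

The metric projection $P_Cx\in C$ is characterized by $\langle x-P_Cx,y-P_Cx\rangle\le0$ for all $y\in C$. It is firmly nonexpansive:
$$\|P_Cx-P_Cy\|^2\le\langle x-y,P_Cx-P_Cy\rangle.$$
Fix $[a,b]\subset(0,2\alpha)$. For $\lambda\in[a,b]$, the mappings $I-\lambda A$,
$$J_\lambda=P_C(I-\lambda A)\qquad\text{and}\qquad T_\lambda=SJ_\lambda$$
are nonexpansive, and $F(J_\lambda)=VI(C,A)$. For $x\in C$ and $f\in F$, put
$$d_\lambda(x,f)=\|x-f\|^2-\|T_\lambda x-f\|^2 .$$

**Lemma 2.1.** *There is a constant $c=c(a,b,\alpha)$ such that, for $x,y\in C$, $f\in F$ and $\lambda,\mu\in[a,b]$:*

(i) *$\|x-J_\lambda x\|^2\le c\,d_\lambda(x,f)$. In particular, $F=F(T_\lambda)$ is closed and convex.*

(ii) $\|J_\lambda x-J_\mu x\|\le a^{-1}|\lambda-\mu|\,\|x-J_\lambda x\|$.

(iii) *Under* (D2), $\|T_\lambda x-T_\mu y\|^2\le\|x-y\|^2+c\,(d_\lambda(x,f)+d_\mu(y,f))$.

*Proof.* Let $x'=J_\lambda x$, $y'=J_\mu y$ and $h=\lambda(Ax-Af)$. Firm nonexpansiveness and inverse strong monotonicity give
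$$\|T_\lambda x-f\|^2\le\|x'-f\|^2\le\|x-f\|^2-(2\alpha/b-1)\|h\|^2-\|x-x'-h\|^2,$$
which implies (i). For (ii), compare $x'=P_C[x'+\frac\mu\lambda(x-\lambda Ax-x')]$ with $P_C(x-\mu Ax)$.

For (iii), let $A=\nabla\varphi$. On $C$, the function $\varphi$ is convex and has a $1/\alpha$-Lipschitz gradient. Hence, for $q\in C$,
$$\langle x-x',q-x'\rangle\le\lambda\langle Ax,q-x'\rangle\le\lambda(\varphi(q)-\varphi(x'))+\|x-x'\|^2.\tag{2.1}$$
Since $f$ minimizes $\varphi$ on $C$, the choice $q=f$ gives
$$0\le2\lambda(\varphi(x')-\varphi(f))\le d_\lambda(x,f)+\|x-x'\|^2,$$
and the same holds for $y$ and $\mu$. Adding (2.1) with $q=y'$ to its counterpart for $y$ with $q=x'$, we get
$$\tfrac12(\|x'-y'\|^2-\|x-y\|^2)\le(\lambda-\mu)(\varphi(y')-\varphi(x'))+\|x-x'\|^2+\|y-y'\|^2 .$$
These estimates and (i) yield (iii). ∎

Given $\{\alpha_n\}$, a *window sequence* is a sequence of finite integer intervals $I_j$ with $\min I_j\to\infty$ and $\sum_{I_j}\alpha_n\le1$. We need a variant of a lemma of Xu [18].

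**Lemma 2.2.** *Let $\alpha_n,\beta_n\in[0,1]$ with $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sup\beta_n<1$, and put $\gamma_n=(1-\beta_n)\alpha_n$. Suppose that $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_nr_n$. If $\limsup_j\sum_{I_j}\gamma_nr_n\le0$ for every window sequence, then $s_n\to0$.*

*Proof.* Split a tail of the integers into blocks $[n_j,n_{j+1})$ on which $\frac12\le\sum\alpha_n\le1$. Let $\eta_j$ be the largest sum of $\gamma_nr_n$ over a possibly empty subinterval of block $j$. Then $\eta_j\to0$.

Iterate the recursion from $n_j$ to $m\in(n_j,n_{j+1}]$. The coefficient of $\gamma_nr_n$ is $\prod_{n<k<m}(1-\gamma_k)$, which lies in $[0,1]$ and is nondecreasing in $n$. Abel summation gives
$$s_m\le s_{n_j}\prod_{n_j\le k<m}(1-\gamma_k)+\eta_j .$$
The products over full blocks are bounded by a constant less than $1$, so $s_m\to0$. ∎

Consider finitely supported weights $\omega^j_t\ge0$ ($t=0,1,\dots$) with $\sum_t\omega^j_t\le1$. Call the sequence $\{\omega^j\}$ *diffuse* if $\sum_t\omega_t^jz^t\to0$ for every $z\in\mathbb T\setminus\{1\}$. For example, uniform probabilities on any intervals whose lengths tend to infinity are diffuse. The next lemma is the spectral form of the mean ergodic theorem; compare Blum and Eisenberg [3].

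**Lemma 2.3.** *Let $X_t$, $t\ge0$, be vectors in a Hilbert space such that $\langle X_s,X_t\rangle$ depends only on $s-t$. Then there is a vector $X_*$ with $\sum_t\omega^j_t(X_t-X_*)\to0$ for every diffuse sequence.*

*Proof.* By Herglotz's theorem, $\langle X_s,X_t\rangle=\int_{\mathbb T}z^{s-t}\,d\nu$ for a finite positive measure $\nu$. So $X_t\mapsto z^t$ extends to a linear isometry into $L^2(\nu)$. The Cesàro means of $X_t$ therefore converge to a vector $X_*$ corresponding to $1_{\{1\}}$. The squared norm of $\sum_t\omega^j_t(X_t-X_*)$ is $\int_{z\ne1}|\sum_t\omega_t^jz^t|^2d\nu$, which tends to $0$ by dominated convergence. ∎

The last lemma uses many small rotations to steer a fixed vector to a vector orthogonal to its whole past.

**Lemma 2.4.** *Let $m\ge3$, $L=m2^{m-1}$ and $\delta=\pi2^{2-m}$. There exist a Euclidean space $V$, an orthogonal operator $U$, a skew-symmetric operator $B$ with $\|B\|\le1$, a unit vector $g_0=Ug_0$, and $\theta_0,\dots,\theta_{L-1}\in\{0,1\}$ with the following property. The vectors defined by*
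$$g_n'=\exp(\theta_n\delta B)g_n,\qquad g_{n+1}=Ug_n'\qquad(0\le n<L)$$
*satisfy $\langle g'_n,g_0\rangle\ge0$, and $g_L$ is orthogonal to $g_0,g_0',\dots,g_{L-1}'$.*

*Proof.* Take an orthonormal basis $\mathbf e^k_n$, where $0\le k\le m$ and $n\in\mathbb Z/2^k\mathbb Z$. Put $U\mathbf e_n^k=\mathbf e^k_{n+1}$ and $g_0=\mathbf e^0_0$.

For $0\le k<m$, let $Z_k$ consist of the integers $n\equiv k\pmod2$ such that $n-k2^{m-1}$ is congruent modulo $2^{k+1}$ to one of $0,\dots,2^k-1$. Define
$$B\mathbf e_n^k=\mathbf e_n^{k+1},\qquad B\mathbf e_n^{k+1}=-\mathbf e_n^k\qquad(n\in Z_k),$$
and let $B$ vanish on the other basis vectors. On $Z_k$, congruence modulo $2^k$ is equivalent to congruence modulo $2^{k+1}$. Also, $Z_{k-1}$ and $Z_k$ have opposite parities. Thus distinct pairs of coupled basis vectors are disjoint, so $B$ is well defined and skew-symmetric, with $\|B\|\le1$.

The block $[k2^{m-1},(k+1)2^{m-1})$ contains at least $2^{m-3}$ elements of $Z_k$. Put $\theta_n=1$ at exactly $2^{m-3}$ of them, and $\theta_n=0$ elsewhere in the block. During this block,
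$$g_n=\cos\phi\;\mathbf e_n^k+\sin\phi\;\mathbf e_n^{k+1},$$
where $\phi$ increases from $0$ to $\pi/2$ in steps of $\delta$. Hence all coordinates stay nonnegative, and $g_L=\mathbf e^m_L$. The only vectors with upper index $m$ that occur earlier are the $\mathbf e^m_n$ with $L-2^{m-1}\le n<L$, and these differ from $\mathbf e^m_L$. ∎

We also use two classical results. By Kirszbraun's theorem [12], a nonexpansive mapping from a subset of a Hilbert space into that space extends nonexpansively to the whole space. By Hoeffding's inequality [10], a sum of $k$ independent random variables with values in $[-1,1]$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2k)}$.

## 3. Main Results

The standing assumptions of this section are:

(a) $C$ is a nonempty closed convex subset of a real Hilbert space $H$;

(b) $S:C\to C$ is nonexpansive, $A:C\to H$ is α-inverse-strongly monotone, and $F\ne\emptyset$;

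(c) $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$; $\beta_n\in[0,1)$ and $\limsup\beta_n<1$; and $\lambda_n\in[a,b]\subset(0,2\alpha)$.

Write $J_n=J_{\lambda_n}$, $T_n=T_{\lambda_n}$ and $\gamma_n=(1-\beta_n)\alpha_n$. The schemes (1.2) and (1.3) take the following form.

**Algorithm 3.1** ([19]). Choose $u\in H$ and $x_0\in C$, and use one of the recursions
$$w_n=P_C[\alpha_nu+(1-\alpha_n)T_nx_n],\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)w_n;\tag{3.1}$$
$$w_n=P_C[\alpha_nu+(1-\alpha_n)(x_n-\lambda_nAx_n)],\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)Sw_n.\tag{3.2}$$

**Theorem 3.2.** *Assume* (a)–(c), *and let $\{x_n\}$ be generated by* (3.1) *or* (3.2).

(i) *If* (R) *holds, then $x_n\to P_Fu$ strongly.*

(ii) *If* (N) *and one of* (D1), (D2), (D3) *hold, then $x_n\to P_Fu$ strongly.*

(iii) *If* (N) *fails, then this conclusion fails for some problem in which $H=C=\mathbb R^2$, $A=0$ and $S$ is a rotation.*

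*For $u=0$, the limit in* (i) *and* (ii) *is the element of $F$ of least norm.*

*Proof.* Put $p=P_Fu$ and
$$e_n=\|x_n-J_nx_n\|,\qquad v_n=\|x_n-T_nx_n\|,\qquad d_n(f)=d_{\lambda_n}(x_n,f).$$
The letter $M$ denotes constants independent of $n$.

**Step 1. Basic estimates.** We begin as in [19]. If $u$ and $x_n$ are replaced by $p$ in either formula for $w_n$, the result is $p$. Therefore
$$\|w_n-p\|\le\alpha_n\|u-p\|+(1-\alpha_n)\|x_n-p\|,$$
and $\{x_n\}$ is bounded. Firm nonexpansiveness gives
$$\|w_n-p\|^2\le(1-\alpha_n)\|x_n-p\|\|w_n-p\|+\alpha_n\langle u-p,w_n-p\rangle,$$
and hence
$$\|x_{n+1}-p\|^2\le(1-\gamma_n)\|x_n-p\|^2+2\gamma_n\langle u-p,w_n-p\rangle.\tag{3.3}$$

We have $w_n=T_nx_n+O(\alpha_n)$ in (3.1), and $w_n=J_nx_n+O(\alpha_n)$ in (3.2). In both cases,
$$x_{n+1}=\beta_nx_n+(1-\beta_n)T_nx_n+O(\alpha_n).\tag{3.4}$$
Consequently, for each $f\in F$,
$$\|x_{n+1}-f\|^2=\|x_n-f\|^2-(1-\beta_n)\big(d_n(f)+\beta_nv_n^2\big)+O(\alpha_n).\tag{3.5}$$

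To prove (i) and (ii), suppose that $x_n\not\to p$. By (3.3) and Lemma 2.2, there is a window sequence with
$$\inf_j\sum_{n\in I_j}\gamma_n\langle u-p,w_n-p\rangle>0.\tag{3.6}$$
Fix this sequence. Call a bounded real sequence $\{s_n\}$

- *tame* if $\sup_j\sum_{I_j}|s_n|<\infty$;
- *negligible* if $\sum_{I_j}\bar\alpha_n|s_n|\to0$.

Since $\bar\alpha_n$ decreases to $0$, tame sequences are negligible. Both classes are stable under sums, domination, multiplication by bounded sequences, and the shift $n\mapsto n+1$. We also have:

(∗) *If $\{s_n\}$ is bounded and $s_{n+1}-s_n\le r_n$ with $r_n\ge0$ negligible, then $s_{n+1}-s_n$ is negligible.*

Indeed, $|s_{n+1}-s_n|\le2r_n+s_n-s_{n+1}$, and Abel summation gives $\sum_{I_j}\bar\alpha_n(s_n-s_{n+1})=O(\bar\alpha_{\min I_j})$.

Summing (3.5) over $I_j$ and using Lemma 2.1(i), we see that
$$\alpha_n,\quad d_n(f),\quad e_n^2,\quad\beta_nv_n^2,\quad\|x_{n+1}-f\|^2-\|x_n-f\|^2\quad\text{are tame.}\tag{3.7}$$

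**Step 2. The mean trajectory.** By (3.6), the numbers $\Gamma_j=\sum_{I_j}\gamma_n\le1$ are bounded away from $0$. Fix a free ultrafilter $\mathcal U$. For a bounded real or $H$-valued sequence, define
$$\mathbb E\,s_n=\lim_{j\to\mathcal U}\Gamma_j^{-1}\sum_{n\in I_j}\gamma_ns_n,$$
where limits in $H$ are weak. For real sequences, $\mathbb E|s_n|=0$ whenever $s_n$ or $s_n^2$ is negligible.

By (3.4) and Lemma 2.1(ii), $\|x_{n+1}-T_\lambda x_n\|\le\beta_nv_n+M(\alpha_n+e_n)$. So (3.7) gives
$$\mathbb E\|x_{n+t+1}-T_\lambda x_{n+t}\|=0\qquad(t\ge0,\ \lambda\in[a,b]).\tag{3.8}$$
Put $y_t=\mathbb E\,x_{n+t}\in C$. Then $\mathbb E\,w_n$ equals $y_1$ for (3.1) and $y_0$ for (3.2). Since $\langle u-p,f-p\rangle\le0$ for $f\in F$, we will contradict (3.6) by proving that every $y_t$ lies in $F$.

Let $x\in C$ and $f\in F$. By (3.8),
$$\mathbb E\|x_{n+t+1}-T_\lambda x\|^2\le\mathbb E\|x_{n+t}-x\|^2.$$
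By (3.7), $\mathbb E\|x_{n+t}-f\|^2$ does not depend on $t$. Expanding both squares about $f$, we obtain
$$2\langle x-f,y_t-f\rangle\le2\langle T_\lambda x-f,y_{t+1}-f\rangle+d_\lambda(x,f).\tag{3.9}$$

This has two consequences. First, taking $x=x_{n+s}$ and applying $\mathbb E$ gives
$$\langle y_s-f,y_t-f\rangle\le\langle y_{s+1}-f,y_{t+1}-f\rangle.\tag{3.10}$$
Second:

(∗∗) *If a bounded sequence in $C$ satisfies* (3.9) *and its Cesàro means converge to $q$, then $q\in F$.*

To see this, take $x=q$ in (3.9) and average over $t$. The result is $\|q-T_\lambda q\|^2\le0$.

**Step 3. Proof of (i).** Put $\Delta_n=x_{n+1}-x_n$. By (3.4) and Lemma 2.1(ii),
$$v_{n+1}\le\|x_{n+1}-T_nx_n\|+\|T_nx_n-T_{n+1}x_n\|+\|\Delta_n\|\le v_n+M(\alpha_n+e_n).$$
Thus $\|\Delta_{n+t}\|\le v_n+M\sum_{k=0}^t(\alpha_{n+k}+e_{n+k})$, and $\beta_n\|\Delta_{n+t}\|^2$ is tame for each $t$. Since $0\le\alpha_n-\gamma_n\le M\gamma_n\beta_n$, we may replace $\gamma_n$ by $\alpha_n$ when averaging increments:
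$$y_{t+2}-2y_{t+1}+y_t=\lim_{j\to\mathcal U}\Gamma_j^{-1}\sum_{I_j}\alpha_n(\Delta_{n+t+1}-\Delta_{n+t}).$$
By summation by parts and the Cauchy–Schwarz inequality, the norm of the last sum is at most
$$o(1)+\Big(\sum_{I_j}|\alpha_{n+1}-\alpha_n|\Big)^{1/2}\Big(\sum_{I_j}|\alpha_{n+1}-\alpha_n|\,\|\Delta_{n+t+1}\|^2\Big)^{1/2}.$$
The first factor is bounded. The second tends to $0$ by (R) and tameness. So the bounded sequence $\{y_t\}$ has vanishing second differences and is constant. By (∗∗) its value lies in $F$, which proves (i).

**Step 4. An ergodic property.** We claim that under any of (D1)–(D3) there is $q\in F$ such that
$$\Big\|\sum_t\omega^j_t(y_t-q)\Big\|\to0\quad\text{for every diffuse sequence }\{\omega^j\}.\tag{3.11}$$

*Case 1:* (D1) *or* (D2) *holds.* For each $h\ge1$, the sequence
$$r_n^h=\big(\|T_{n+h}x_{n+h}-T_nx_n\|^2-\|x_{n+h}-x_n\|^2\big)_+$$
is negligible. Under (D2), this follows from Lemma 2.1(iii) and (3.7). Under (D1), Lemma 2.1(ii) gives
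$$r^h_n\le Me_n\sum_{k<h}|\lambda_{n+k+1}-\lambda_{n+k}|.$$
Each series $\sum_n\bar\alpha_n^2|\lambda_{n+k+1}-\lambda_{n+k}|^2$ converges, because $\sum_n(\bar\alpha_n^2-\bar\alpha_{n+k}^2)<\infty$. As $e_n^2$ is tame, the Cauchy–Schwarz inequality gives $\sum_{I_j}\bar\alpha_nr_n^h\to0$.

Next, (3.4) gives
$$x_{n+1}-T_{n+1}x_{n+1}=\beta_n(x_n-T_nx_n)+(T_nx_n-T_{n+1}x_{n+1})+O(\alpha_n).$$
By convexity of the squared norm,
$$v_{n+1}^2\le\beta_nv_n^2+\frac{\|\Delta_n\|^2+r_n^1}{1-\beta_n}+M\alpha_n\le v_n^2+M(r_n^1+\alpha_n).$$
By (∗), $v_{n+1}^2-v_n^2$ is negligible. Together with (3.7), this shows that $\beta_{n+k}v_{n+l}^2$, and hence $\beta_{n+k}v_{n+k}v_{n+l}$, is negligible for all fixed $k,l\ge0$.

Fix $h\ge1$ and put $D_n=\|x_{n+h}-x_n\|$. From (3.4) and the inequality $\|x\|^2\le\|y\|^2+2\|x\|\|x-y\|$, we get
$$D_{n+1}^2\le D_n^2+r_n^h+2D_{n+1}(\beta_nv_n+\beta_{n+h}v_{n+h})+M(\alpha_n+\alpha_{n+h}).$$
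Since $D_{n+1}\le\sum_{l=1}^h(v_{n+l}+M\alpha_{n+l})$, every term after $D_n^2$ is negligible. By (∗), so is $D_{n+1}^2-D_n^2$. Therefore $\mathbb E\|x_{n+t+h}-x_{n+t}\|^2$ does not depend on $t$. By polarization, $\mathbb E\langle x_{n+s}-p,x_{n+t}-p\rangle$ depends only on $s-t$.

Form the Hilbert space obtained from the bounded $H$-valued sequences with the semi-inner product $\mathbb E\langle\cdot,\cdot\rangle$. Lemma 2.3 applies there to $X_t=\{x_{n+t}-p\}_n$. The mean $\mathbb E$ induces a linear contraction from this space to $H$ which sends $X_t$ to $y_t-p$. This gives (3.11) for some $q$, and $q\in F$ by (∗∗).

*Case 2:* (D3) *holds.* Choose $t_k\to\infty$ such that $y_{t_k+t}\to y_t'$ for every $t$. The sequence $\{y_t'\}$ satisfies (3.9). By (3.10), for each $f\in F$,
$$\langle y_s-f,y_t-f\rangle\le\lim_{l\to\infty}\langle y_{s+l}-f,y_{t+l}-f\rangle=\langle y_s'-f,y_t'-f\rangle,$$
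and the limit depends only on $s-t$. By Lemma 2.3 and (∗∗), the sequence $\{y_t'\}$ satisfies (3.11) for some $q\in F$. Now take $f=q$. Since the weights are nonnegative,
$$\Big\|\sum_t\omega_t^j(y_t-q)\Big\|\le\Big\|\sum_t\omega_t^j(y'_t-q)\Big\|,$$
which proves the claim.

**Step 5. Proof of (ii).** We show that (3.11) and (N) force $y_\tau=q$ for every $\tau\ge0$. Put $\psi(n,t)=\langle x_n-q,y_t-q\rangle$. Taking $x=x_n$, $\lambda=\lambda_n$ and $f=q$ in (3.9) gives
$$\psi(n,t)\le\psi(n+1,t+1)+M(d_n(q)+\alpha_n+\beta_n),\tag{3.12}$$
$$\psi(n,t)\le\psi(n,t+1)+Mv_n,\tag{3.13}$$
with $M$ independent of $n$ and $t$.

Let $0<\varepsilon<1$. Iterating (3.13) and averaging, we get
$$\psi(n,t)\le\Big\langle x_n-q,\ \frac1h\sum_{k<h}(y_{t+k}-q)\Big\rangle+Mhv_n .$$
By (3.11), the average on the right tends to $0$ uniformly in $t$ as $h\to\infty$. So there is $\theta>0$ such that $\psi(n,t)\le\varepsilon$ for all $t$ whenever $v_n\le\theta$. Call an index with $v_n\le\theta$ *slow*.

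Put $c_n=0$ for slow $n$, and $c_n=d_n(q)+\alpha_n+\beta_n$ otherwise. Then $c_n\le d_n(q)+\alpha_n+\theta^{-2}\beta_nv_n^2$, so $c_n$ is tame. A greedy subdivision splits $I_j$ into intervals $[m,N]$ with $\sum_{m\le n<N}c_n\le\varepsilon$, and the number of these intervals is bounded independently of $j$.

Consider one such interval. If $n\in[m,N]$ and $[n,N]$ contains a slow index, apply (3.12) up to the first one. This gives $\psi(n,\tau)\le(M+1)\varepsilon$. The remaining indices form a possibly empty interval $[m',N]$ without slow indices, and on it (3.12) gives
$$\psi(n,\tau)\le\langle x_N-q,\ y_{\tau+N-n}-q\rangle+M\varepsilon .$$

Moreover, $\sum_{m'\le n<N}(\alpha_n+\beta_n)\le1$, while $\sum_{m'\le n<N}|\alpha_n-\gamma_n|$ and $\gamma_N$ are at most $\bar\alpha_{\min I_j}$. By (N), applied to $\bar z$, the weights $\gamma_n$ ($m'\le n\le N$) placed at the points $\tau+N-n$ are therefore diffuse as $j\to\infty$. This holds for any choice of one interval from each $I_j$. By (3.11),
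$$\sum_{n=m'}^N\gamma_n(y_{\tau+N-n}-q)\to0$$
uniformly over these intervals. Adding their boundedly many contributions, we obtain
$$\|y_\tau-q\|^2=\mathbb E\,\psi(n,\tau)\le(M+1)\varepsilon .$$
Here $M$ does not depend on $\varepsilon$. Thus $y_\tau=q\in F$, which proves (ii).

**Step 6. Proof of (iii).** Identify $\mathbb R^2$ with $\mathbb C$. Let $z\in\mathbb T\setminus\{1\}$, $Sx=\bar zx$, $A=0$ and $u=1$, so that $F=\{0\}$. If $x_n\to0$, then
$$z^{n+1}x_{n+1}-z^nx_n=\zeta\alpha_nz^n+o(\alpha_n+\beta_n),$$
where $\zeta=z$ for (3.1) and $\zeta=1$ for (3.2). Summing over the intervals in (N) gives (N) for this $z$. ∎

**Remark 3.3.** Part (i) contains Theorems 3.2 and 3.5 of [19] and the convergence theorem of [11], without their hypotheses on the increments of $\lambda_n$ and $\beta_n$.

Part (ii) allows much rougher weights. For example, let $\beta_n=0$ and $\alpha_n=(2+\cos(\sqrt2\pi n^2))/(n+3)$. Weyl's equidistribution theorem and partial summation show that (N) holds and (R) fails. Since $\sum\bar\alpha_n^2<\infty$, condition (D1) holds for every sequence of step sizes in $[a,b]$.

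We now show that (N) alone is insufficient.

**Theorem 3.4.** *Let $0<r\le\frac12$ and $H=C=\ell^2$. There exist a nonexpansive $S$, a bounded linear $\frac12$-inverse-strongly monotone $A$, an anchor $u$, and parameters $\alpha_n$, $\beta_n=0$ and $\lambda_n\in[\frac14,\frac12]$ satisfying* (a)–(c) *and* (N), *with*
$$\alpha_n=O(n^{-r}\log^2n),\qquad|\lambda_n-\tfrac12|=O(n^{r-1/2}),\tag{3.14}$$
*such that neither* (3.1) *nor* (3.2) *converges strongly, for any $x_0$. In particular, these parameters satisfy*
$$\sum_n\big(\bar\alpha_n|\lambda_{n+1}-\lambda_n|\big)^\rho<\infty\quad\text{for every }\rho>2.$$

*Proof.* We construct approximate trajectories of the unanchored iteration which have constant norm and correlate with $u$ whenever $\alpha_n\ne0$.

**Step 1. The parameters.** Put $N_0=Q_0=2$. For $j=1,2,\dots$, we choose a large integer $N=N_j>2N_{j-1}$ and set $Q_j=N_j^4$. Suppressing the index $j$, let
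$$K=\lceil N^r/\log^2N\rceil,\qquad\kappa=\tfrac14N^{r-1/2}.$$
Let $m$ be the largest integer for which $L=m2^{m-1}$ satisfies $3KL\le N$. For large $N$ we have $L\ge N/(9K)$ and $m=O(\log N)$. Since $\delta=\pi2^{2-m}=2\pi m/L$,
$$\varepsilon_j:=\delta/\kappa=O\big(N^{-1/2}/\log N\big),\tag{3.15}$$
with a constant independent of $j$. Take $N$ so large that $m\ge3$, $\varepsilon_j\le1$ and $L>Q_0+\dots+Q_{j-1}$. Let $V_j,U,B_j,g_l,g_l',\theta_l$ be given by Lemma 2.4.

For $0\le i<K$, we choose $\eta_i\in\{0,\dots,L-1\}$ and put
$$n_i=N+3Li+\eta_i,\qquad s_i=n_i+L+1 .$$
If $N$ is large enough, this can be done so that
$$\Big|\sum_{i<k}z^{s_i}\Big|\le K/j\qquad(1\le k\le K,\ z\in\mathbb T,\ |1-z|\ge1/j).\tag{3.16}$$
Indeed, take the $\eta_i$ independent and uniform. On this arc, the expectation of $z^{s_i}$ has modulus at most $2j/L$. Apply Hoeffding's inequality to real and imaginary parts. For fixed $k$ and $z$ and large $N$, the sum exceeds $K/(2j)$ in modulus with probability at most $4e^{-c_jK}$, where $c_j>0$ depends only on $j$. Since $KN^2e^{-c_jK}\to0$ as $N\to\infty$, some choice gives the bound $K/(2j)$ for all $k$ at $N^2$ equally spaced points of the arc. The sums are $2NK$-Lipschitz in $z$, so (3.16) follows.

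Define
$$\alpha_{s_i}=1/K,\qquad\lambda_{n_i+l}=\tfrac12-\kappa\theta_l\qquad(0\le i<K,\ 0\le l<L).$$
At all other indices, put $\alpha_n=0$ and $\lambda_n=\frac12$, respectively. The indices used at stage $j$ lie in $[N,2N)$, and their weights $\alpha_n$ sum to $1$. So (c) and (3.14) hold. An interval with $\sum\alpha_n\le1$ contains nonzero weights from at most two stages, and therefore (3.16) implies (N).

**Step 2. A partially defined mapping.** Form a grid on $[0,\infty)$ by dividing $[i,i+1]$ into $Q_i$ equal parts for each integer $i\ge0$. Let $t^+$ be the successor of a grid point $t$. Then $0^+=\frac12$. The spacings are nonincreasing, so $|s^+-t^+|\le|s-t|$. Put $G_t=[t,t+1]$, and write $|G|$ for the Lebesgue measure of $G$.

Let $H_j=L^2(G_j)\oplus(V_j\ominus\mathbb Rg_0)$. We regard $V_j$ as a subspace of $H_j$ by identifying $g_0$ with $1_{G_j}$. With additional unit vectors $h_j$, put
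$$H=L^2(0,\infty)\oplus\bigoplus_{j\ge1}(H_j\oplus\mathbb Rh_j)\cong\ell^2 .$$
In $L^2(0,\infty)\oplus H_j$, define
$$X(g)=(1_{G_j},\,g),\qquad W(t)=(1_{G_t\cup G_j},\,1_{G_t\cap G_j})$$
for unit vectors $g\in V_j$ and grid points $t\le j$. These vectors have squared norm $2$, and $W(j)=X(g_0)$.

The *points of level $j$*, and their images under a mapping $\Phi$, are
$$\begin{aligned}X(g)&\mapsto X(Ug)&&\text{for }g\in\{g_0,g_0',\dots,g'_{L-1}\},\\ X(g_L)&\mapsto W(0),\\ W(t)&\mapsto W(t^+)&&\text{for grid points }t<j.\end{aligned}$$
The *points of level $\infty$* are the vectors $1_{G_t}\in L^2(0,\infty)$, where $t$ is any grid point, and $\Phi1_{G_t}=1_{G_{t^+}}$. Thus $\Phi$ preserves norms.

*Within one level, $\Phi$ does not decrease inner products.* At level $\infty$, this follows from $|s^+-t^+|\le|s-t|$. At level $j$, we have
$$\begin{aligned}\langle X(g),X(g')\rangle&=1+\langle g,g'\rangle,\\ \langle W(s),W(t)\rangle&=1+|G_s\cap G_t|,\\ \langle W(t),X(g)\rangle&=1+|G_t\cap G_j|\,\langle g,g_0\rangle .\end{aligned}$$
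Since $U$ is orthogonal, $Ug_0=g_0$ and $\langle g,g_0\rangle\ge0$, these formulas settle all pairs not involving $X(g_L)$. By Lemma 2.4, $X(g_L)$ has inner product exactly $1$ with every other point of level $j$. Its image $W(0)$ has inner product at least $1$ with each of their images.

*Between levels $i<j\le\infty$, $\Phi$ decreases inner products by at most $1/Q_i$.* Only the components in $L^2(0,\infty)$ contribute, and $G_j$ meets $[0,i+1]$ in a null set. If the point of level $j$ has the form $X(g)$, the inner product is $0$ and cannot decrease.

Otherwise that point has a moving interval $G_s$, which is sent to $G_{s^+}$. The point of level $i$ has first component $1_{G_t\cup G_i}$ with $t\le i$, where $t=i$ for points of the form $X(g)$. The first component of its image is at least $1_{G_{t'}\cup G_i}$, where $t'=\min\{t^+,i\}$. The inner product is
$$|G_s\cap(G_t\cup G_i)|=\begin{cases}(1-(t-s))_+,&s\le t,\\ \min\{1,\ (1-(s-t))_++(1-(i-s))_+\},&t\le s\le i,\\ (1-(s-i))_+,&s\ge i.\end{cases}$$
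If $s<i$, passing from $(s,t,i)$ to $(s^+,t',i)$ preserves the order and increases no distance, so this quantity does not decrease. If $s\ge i$, it decreases by at most $s^+-s\le1/Q_i$.

**Step 3. The mappings $S$ and $A$.** Set
$$S_0\big(\xi+\sqrt{2/Q_j}\,h_j\big)=\Phi\xi\qquad\text{for $\xi$ of level }j<\infty .$$
Also set $S_0=\Phi$ at level $\infty$, and $S_00=0$. By Step 2, $S_0$ is nonexpansive, because the added orthogonal components compensate for the loss between levels. Extend it to $H$ by Kirszbraun's theorem. Then
$$\|S_0\xi-\Phi\xi\|\le2N_j^{-2}\qquad\text{for $\xi$ of level }j.\tag{3.17}$$

Let $B$ equal $\varepsilon_jB_j$ on each $V_j$ and vanish on the orthogonal complement of these spaces. Define
$$A=B-B^2,\qquad S=S_0\circ\exp(B/2),\qquad u=1_{G_0}\in L^2(0,\infty).$$
The operator $B$ is skew-symmetric with $\|B\|\le1$. So $S$ is nonexpansive, and
$$\|Ax\|^2=\|Bx\|^2+\|B^2x\|^2\le2\|Bx\|^2=2\langle Ax,x\rangle .$$
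Also $0\in F$, so (b) holds with $\alpha=\frac12$.

The vectors $S^ku$ run through the points of level $\infty$. They have norm $1$ and converge weakly to $0$. For $f\in F$, the inequality $\|S^ku-f\|\le\|u-f\|$ gives $\langle u,f\rangle\le\langle S^ku,f\rangle\to0$. Hence $P_Fu=0$.

**Step 4. The approximate trajectories.** At stage $j$, define
$$\xi_N=X(g_0),\qquad\xi_{n+1}=\Phi\big(\exp((\tfrac12-\lambda_n)B)\,\xi_n\big)\qquad(N\le n<2N).$$
Since $\kappa\varepsilon_j=\delta$, from time $n_i$ this sequence runs through the loop
$$X(g_0),\ X(g_1),\ \dots,\ X(g_L),\ W(0),\ W(\tfrac12),\ \dots,\ W(j)=X(g_0).$$
The loop takes $L+1+Q_0+\dots+Q_{j-1}\le2L$ steps, so it ends before the next one begins. Between loops, the sequence stays at $X(g_0)$. Thus the definition makes sense, $\|\xi_n\|^2=2$, and
$$\xi_n=W(0),\quad\xi_{n+1}=W(\tfrac12)\qquad\text{whenever }\alpha_n\ne0.\tag{3.18}$$

We have $(I-\lambda_nA)\xi_n=\exp(-\lambda_nB)\xi_n+O(\varepsilon_j^2)$. By (3.15) and (3.17),
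$$\sum_{N\le n<2N}\|T_n\xi_n-\xi_{n+1}\|=O(N\varepsilon_j^2+N^{-1})\to0\qquad(j\to\infty).\tag{3.19}$$

**Step 5. Divergence.** Suppose that $x_n\to x$ strongly. Then $v_n\to0$ by (3.4). Lemma 2.1(i) and (ii) give $e_n\to0$ and $x\in F$, and so $w_n\to x$. By (3.3) and Lemma 2.2, $x=P_Fu=0$.

For (3.1), we have $x_{n+1}=T_nx_n+\alpha_nu+o(\alpha_n)$. Hence
$$\|x_{n+1}-T_n\xi_n\|^2\le\|x_n-\xi_n\|^2-2\alpha_n\langle u,T_n\xi_n\rangle+o(\alpha_n).$$
For (3.2), we have $x_{n+1}=S(J_nx_n+\alpha_nu+o(\alpha_n))$. The same inequality follows, with $\langle u,J_n\xi_n\rangle$ in place of $\langle u,T_n\xi_n\rangle$.

When $\alpha_n\ne0$, (3.18) and (3.19) give $\langle u,T_n\xi_n\rangle=\frac12+o(1)$. Also $\langle u,J_n\xi_n\rangle=1$, since $A^*u=0$. So for both schemes,
$$\|x_{n+1}-\xi_{n+1}\|^2\le\|x_n-\xi_n\|^2-\alpha_n+o(\alpha_n)+M\|T_n\xi_n-\xi_{n+1}\|.$$
Sum over $N\le n<2N$ and let $j\to\infty$. Since $x_n\to0$, $\|\xi_n\|^2=2$ and the weights sum to $1$, we obtain $2\le2-1$, a contradiction. ∎

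Theorems 3.2 and 3.4 have the following consequences for each of the two schemes.

**Corollary 3.5.** *Let $r,s\ge0$, and consider parameters satisfying* (c) *with*
$$\alpha_n=O(n^{-r}),\qquad\lambda_{n+1}-\lambda_n=O(n^{-s}).$$
*If $r+s>\frac12$, then* (N) *is necessary and sufficient for strong convergence to $P_Fu$ on all problems satisfying* (a) *and* (b). *If $r+s<\frac12$, there are such parameters for which* (N) *holds and convergence fails on some problem.*

*Proof.* If $r+s>\frac12$, then (D1) holds and Theorem 3.2 applies. If $r+s<\frac12$, apply Theorem 3.4 with $\frac12-s$ in place of $r$. ∎

**Corollary 3.6.** *Let $\alpha=\frac12$. There are parameters satisfying* (c), *with $\beta_n=0$ and $\lambda_n\to\frac12$, for which both schemes converge to $P_Fu$ on every finite-dimensional problem satisfying* (a) *and* (b), *but fail to converge strongly on some such problem in $\ell^2$.*

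*Proof.* Apply Theorem 3.4 with $r=\frac14$, and Theorem 3.2(ii) with (D3). ∎

**Remark 3.7.** If the step sizes in Theorem 3.4 are replaced by the constant $\frac12$, then (D1) holds and both schemes converge with the same $S$, $A$, $u$ and $\alpha_n$. The divergence is therefore caused by the variation of the step sizes.

We do not claim that (D1) is necessary for an individual parameter sequence, and Theorem 3.2(i) shows that it is not. The borderline $r+s=\frac12$ in Corollary 3.5 is left open.
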